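\documentclass[a4paper]{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,url,longtable}

\parskip\smallskipamount

\let\set\mathbb
\def\OO{\mathrm{O}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Approximate multiplication of $5\times5$ matrices]{Approximate multiplication of $5\times5$ matrices with 85 multiplications, over $\set Z_2$ and every other ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give an approximate bilinear algorithm for $5\times5$-matrices with 85 multiplications,
  four fewer than the previous record for such algorithms. It works over every ring, so the
  border rank of $5\times5$ matrix multiplication is at most 85 over every field, including $\set Z_2$.
  For all odd $n\geq3$ we obtain the border rank bound $n(n^2+2n-1)/2$.
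  The record of 93 for exact bilinear algorithms for $5\times5$-matrices is not improved.
\end{abstract}

\maketitle

\section{Introduction}

Strassen's seven multiplications for $2\times2$-matrices~\cite{strassen} raised the question of how few
multiplications suffice for other sizes. For large~$n$, a recent preprint bounds the exponent over
$\set C$ by~$9/4$~\cite{openai}. Small sizes still have to be treated one by one.
For $n=3$, the record for non-commutative coefficients is Laderman's~23~\cite{laderman}.
For $n=5$ and characteristic~$2$, Fawzi et al.~\cite{fawzi} reached~96, Kauers and
Moosbauer~\cite{kauers} reached~95, and Arai, Ichikawa and Hukushima~\cite{arai} reached~94.
Moosbauer and Poole~\cite{moosbauer} then found a scheme with 93 multiplications that is valid in
every characteristic.

Smaller counts are known for the approximate schemes introduced by Bini et al.~\cite{bini79}.
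Let $R$ be a ring with~$1$, not necessarily commutative, and let $\eps$ be an indeterminate that
commutes with~$R$. An \emph{approximate scheme of order~$h$ with $N$ multiplications} for $C=AB$
consists of linear forms $u_k$ in the entries of~$A$, linear forms $v_k$ in the entries of~$B$,
and scalars $\gamma^{(k)}_{i,j}$, all with coefficients that are polynomials in~$\eps$, such that
\begin{equation}\label{eq:def}
  \sum_{k=1}^N\gamma^{(k)}_{i,j}\,u_k(A)\,v_k(B)\equiv\eps^h c_{i,j}\pmod{\eps^{h+1}}
\end{equation}
for all $i,j$. Exact schemes correspond to $h=0$. Over a field, the least possible $N$ for $h=0$ is
the \emph{rank}, and the least possible $N$ for arbitrary $h$ is the \emph{border rank}.
Both kinds of schemes can be applied recursively, and for the resulting exponent only
$N$ and the matrix size matter~\cite{bini80}.
For $n=3$, Sch\"onhage~\cite{schoenhage} gave an approximate scheme with 21 multiplications.
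Smirnov~\cite{smirnov} improved this to~20 and obtained 90 for $n=5$.
The best border rank bound for $n=5$ that we know of is~89, due to Sedoglavic and Smirnov~\cite{sedoglavic}.
Rosowski~\cite{rosowski} also reached 89, with an approximate algorithm that is not bilinear and
needs an involution on the coefficient ring.

This note lowers the border rank bound for $n=5$ from 89 to~85. The scheme has order~2, and its
nonzero coefficients are among $\pm1,\pm\eps,\pm\eps^2$, so it needs no assumption on the
characteristic. It belongs to a family which gives $n(n^2+2n-1)/2$ multiplications for every odd $n\geq3$.
The same count is attained by the exact algorithms of Waksman~\cite{waksman} for even $n$ and of
Rosowski~\cite{rosowski} for odd~$n$, but these require commutative coefficients and therefore
do not apply to block matrices.

We stress that our result concerns the approximate version of the problem considered in~\cite{kauers}.
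It does not yield an exact bilinear scheme for $5\times5$-matrices with fewer than 93 multiplications,
and we have not found one.

The construction builds on two earlier ideas. Letting one product serve two entries of the result is
Pan's aggregation technique~\cite{pan}. Perturbing the factors by terms that sum to zero is the idea
behind Sch\"onhage's identity~\cite{schoenhage}, which approximates a $p\times q$ outer product
together with an inner product of length $(p-1)(q-1)$ using $pq+1$ multiplications.
For $n=3$, our scheme is essentially his scheme with 21 multiplications.
The new step is to use several copies of this identity for each column of the result and to let
them share one row of products.

\section{Multiplication of $5\times5$ Matrices}\label{sec:five}

Consider $A=(a_{i,j})$ and $B=(b_{i,j})$ in $R^{5\times5}$, where $R$ is any ring, and write $AB=(c_{i,j})$.
Indices such as $i+1,\dots,i+4$ are reduced modulo~5 into $\{1,\dots,5\}$.
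For each $i=1,\dots,5$, form the 17 products $m^{(i)}_k=u^{(i)}_kv^{(i)}_k$ from the following table.

\renewcommand{\arraystretch}{1.25}
\begin{longtable}{c|l|l}
  $k$ & $u^{(i)}_k$ & $v^{(i)}_k$ \\\hline
  1 & $a_{i,4}+\eps^2a_{i+1,1}$ & $b_{1,i}+\eps b_{4,i+1}$\\
  2 & $a_{i,4}+\eps^2a_{i+1,2}$ & $b_{2,i}+\eps b_{4,i+2}$\\
  3 & $a_{i,4}+\eps^2a_{i+1,3}$ & $b_{3,i}-\eps b_{4,i+1}-\eps b_{4,i+2}-\eps^2b_{4,i}$\\\hline
  4 & $a_{i,5}+\eps^2a_{i+2,1}$ & $b_{1,i}+\eps b_{5,i+1}$\\
  5 & $a_{i,5}+\eps^2a_{i+2,2}$ & $b_{2,i}+\eps b_{5,i+2}$\\
  6 & $a_{i,5}+\eps^2a_{i+2,3}$ & $b_{3,i}-\eps b_{5,i+1}-\eps b_{5,i+2}-\eps^2b_{5,i}$\\\hline
  7 & $a_{i,4}+\eps^2a_{i+3,1}$ & $b_{1,i}+\eps b_{4,i+3}$\\
  8 & $a_{i,4}+\eps^2a_{i+3,2}$ & $b_{2,i}+\eps b_{4,i+4}$\\
  9 & $a_{i,4}+\eps^2a_{i+3,3}$ & $b_{3,i}-\eps b_{4,i+3}-\eps b_{4,i+4}-\eps^2b_{4,i}$\\\hline
  10 & $a_{i,5}+\eps^2a_{i+4,1}$ & $b_{1,i}+\eps b_{5,i+3}$\\
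  11 & $a_{i,5}+\eps^2a_{i+4,2}$ & $b_{2,i}+\eps b_{5,i+4}$\\
  12 & $a_{i,5}+\eps^2a_{i+4,3}$ & $b_{3,i}-\eps b_{5,i+3}-\eps b_{5,i+4}-\eps^2b_{5,i}$\\\hline
  13 & $a_{i,4}+a_{i,5}+\eps^2a_{i,1}$ & $b_{1,i}$\\
  14 & $a_{i,4}+a_{i,5}+\eps^2a_{i,2}$ & $b_{2,i}$\\
  15 & $a_{i,4}+a_{i,5}+\eps^2a_{i,3}$ & $b_{3,i}$\\\hline
  16 & $a_{i,4}$ & $b_{1,i}+b_{2,i}+b_{3,i}-\eps^2b_{4,i}$\\
  17 & $a_{i,5}$ & $b_{1,i}+b_{2,i}+b_{3,i}-\eps^2b_{5,i}$\\\hline
\end{longtable}

\noindent
Dropping the superscript $(i)$, set
\begin{align*}
  x_{i+1,i}&=m_1+m_2+m_3-m_{16},          & y_{i,i+1}&=m_1+m_4-m_{13},\\
  x_{i+2,i}&=m_4+m_5+m_6-m_{17},          & y_{i,i+2}&=m_2+m_5-m_{14},\\
  x_{i+3,i}&=m_7+m_8+m_9-m_{16},          & y_{i,i+3}&=m_7+m_{10}-m_{13},\\
  x_{i+4,i}&=m_{10}+m_{11}+m_{12}-m_{17}, & y_{i,i+4}&=m_8+m_{11}-m_{14},\\
  z_i&=m_{13}+m_{14}+m_{15}-m_{16}-m_{17}.
\end{align*}
As $i$ varies, this defines $x_{i,j}$ and $y_{i,j}$ exactly once for every pair $i\neq j$.

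\begin{theorem}\label{thm:five}
  Over every ring~$R$, we have $z_i=\eps^2c_{i,i}$ for all $i$, and
  \[
    x_{i,j}+\eps y_{i,j}\equiv\eps^2c_{i,j}\pmod{\eps^3}\qquad\text{for all }i\neq j.
  \]
  The 85 products $m^{(i)}_k$ thus form an approximate scheme of order~2, and
  the border rank of $5\times5$ matrix multiplication is at most 85 over every field.
\end{theorem}

\begin{proof}
  Fix $i$ and let $j\neq i$. Besides $m_{16}$ or $m_{17}$, the element $x_{j,i}$ involves three products.
  Their left factors are $a_{i,l}+\eps^2a_{j,k}$ for $k=1,2,3$, with the same $l\in\{4,5\}$.
  Their right factors are congruent to $b_{1,i},b_{2,i},b_{3,i}$ modulo~$\eps$, and they add up to
  $b_{1,i}+b_{2,i}+b_{3,i}-\eps^2b_{l,i}$. The total contribution of $a_{i,l}$ is therefore exactly
  the subtracted product, and
  \begin{equation}\label{eq:x}
    x_{j,i}\equiv\eps^2(a_{j,1}b_{1,i}+a_{j,2}b_{2,i}+a_{j,3}b_{3,i})\pmod{\eps^3}.
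  \end{equation}
  Next, for a suitable $k\in\{1,2\}$, the table gives modulo $\eps^2$
  \begin{equation}\label{eq:y}
  \begin{aligned}
    y_{i,j}&\equiv a_{i,4}(b_{k,i}+\eps b_{4,j})+a_{i,5}(b_{k,i}+\eps b_{5,j})-(a_{i,4}+a_{i,5})b_{k,i}\\
           &=\eps(a_{i,4}b_{4,j}+a_{i,5}b_{5,j}).
  \end{aligned}
  \end{equation}
  Exchanging $i$ and $j$ in \eqref{eq:x} and adding $\eps$ times \eqref{eq:y} proves the claim for $i\neq j$.

  In $z_i$, the term $(a_{i,4}+a_{i,5})(b_{1,i}+b_{2,i}+b_{3,i})$ occurs once with each sign. What remains is
  \[
    z_i=\eps^2(a_{i,1}b_{1,i}+a_{i,2}b_{2,i}+a_{i,3}b_{3,i})+\eps^2(a_{i,4}b_{4,i}+a_{i,5}b_{5,i})=\eps^2c_{i,i}.\qedhere
  \]
\end{proof}

Bini's argument~\cite{bini80} turns the scheme into an exact recursive algorithm.

\begin{corollary}
  For every ring $R$ and every $d\geq1$, two $5^d\times5^d$-matrices over $R$ can be multiplied
  exactly by a bilinear algorithm with at most $(d+1)(2d+1)\,85^d$ multiplications in~$R$.
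\end{corollary}

\begin{proof}
  Let $M$ be the tensor of $5\times5$ matrix multiplication. Theorem~\ref{thm:five}, applied to the free ring
  on the $a_{i,j}$ and $b_{i,j}$, writes a tensor $\eps^2M+\eps^3E$ with entries in $\set Z[\eps]$ as a sum of
  85 simple tensors over $\set Z[\eps]$. Its $d$th Kronecker power is a sum of $85^d$ simple tensors and is
  congruent to $\eps^{2d}M^{\otimes d}$ modulo $\eps^{2d+1}$.
  Since $M^{\otimes d}$ is the tensor of $5^d\times5^d$ matrix multiplication, we obtain
  \eqref{eq:def} with $h=2d$ and $N=85^d$.
  The coefficient of $\eps^{2d}$ in $\gamma^{(k)}_{i,j}u_kv_k$ is an integer linear combination of the products
  $([\eps^\mu]u_k)([\eps^\nu]v_k)$ with $\mu+\nu\leq2d$.
  These products do not depend on $i,j$, and there are $(d+1)(2d+1)$ of them for each~$k$.
\end{proof}

The resulting exponent is $\log_585<2.761$. The $5\times5$ schemes with 95, 93 and 89 multiplications
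give about $2.829$, $2.816$ and $2.789$, respectively. Better exponents are known from other constructions.

\section{Multiplication of $n\times n$ Matrices for Odd $n$}

The scheme above is the case $r=t=2$ of the following result.

\begin{theorem}\label{thm:general}
  Let $r,t\geq1$ be integers and $n=rt+1$. Over every ring, the product of an $n\times(2r+1)$-matrix and a
  $(2r+1)\times n$-matrix has an approximate scheme of order~2 with $(r+1)n^2+rn$ multiplications
  and coefficients in $\set Z[\eps]$.
\end{theorem}

\begin{proof}
  Index the rows of $A$ and the columns of $B$ by the residues modulo~$n$, and index the columns of $A$
  and the rows of $B$ by $-r,\dots,r$. (In Section~\ref{sec:five}, the labels $1,2,0,-1,-2$ were
  called $1,2,3,4,5$.) Then $c_{i,j}=c^+_{i,j}+c^-_{i,j}$, where
  \[
    c^+_{i,j}=\sum_{k=0}^ra_{i,k}b_{k,j},\qquad c^-_{i,j}=\sum_{l=1}^ra_{i,-l}b_{-l,j}.
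  \]
  Fix a residue~$i$. As $s$ ranges over $0,\dots,t-1$ and $l$ over $1,\dots,r$, the residue $i+sr+l$
  takes every value other than $i$ exactly once. For all these $s$ and~$l$, form the products
  \begin{align*}
    p_{s,l,k}&=\bigl(a_{i,-l}+\eps^2a_{i+sr+l,\,k}\bigr)\bigl(b_{k,i}+\eps b_{-l,\,i+sr+k}\bigr)
      &&(k=1,\dots,r),\\
    p_{s,l,0}&=\bigl(a_{i,-l}+\eps^2a_{i+sr+l,\,0}\bigr)
      \Bigl(b_{0,i}-\eps\sum_{k=1}^rb_{-l,\,i+sr+k}-\eps^2b_{-l,i}\Bigr).
  \end{align*}
  In addition, form
  \begin{align*}
    q_k&=\Bigl(\sum_{l=1}^ra_{i,-l}+\eps^2a_{i,k}\Bigr)b_{k,i}&&(k=0,\dots,r),\\
    w_l&=a_{i,-l}\Bigl(\sum_{k=0}^rb_{k,i}-\eps^2b_{-l,i}\Bigr)&&(l=1,\dots,r).
  \end{align*}
  These are $tr(r+1)+(r+1)+r=(r+1)n+r$ products for each~$i$, hence $(r+1)n^2+rn$ in total.

  For fixed $s$ and~$l$, the right factors of $p_{s,l,0},\dots,p_{s,l,r}$ add up to the right factor
  of~$w_l$, and the right factor of $p_{s,l,k}$ is congruent to $b_{k,i}$ modulo~$\eps$.
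  With $j=i+sr+l$, it follows that
  \[
    x_{j,i}:=\sum_{k=0}^rp_{s,l,k}-w_l\equiv\eps^2\sum_{k=0}^ra_{j,k}b_{k,i}=\eps^2c^+_{j,i}\pmod{\eps^3}.
  \]
  For fixed $s$ and $k\in\{1,\dots,r\}$, and with $j=i+sr+k$, we have
  \[
    y_{i,j}:=\sum_{l=1}^rp_{s,l,k}-q_k
    \equiv\sum_{l=1}^ra_{i,-l}\bigl(b_{k,i}+\eps b_{-l,j}\bigr)-\sum_{l=1}^ra_{i,-l}b_{k,i}
    =\eps c^-_{i,j}\pmod{\eps^2}.
  \]
  Finally, the terms $a_{i,-l}b_{k,i}$ cancel in the following difference, which leaves
  \[
    \sum_{k=0}^rq_k-\sum_{l=1}^rw_l=\eps^2c^+_{i,i}+\eps^2c^-_{i,i}=\eps^2c_{i,i}.
  \]
  Letting $i$ vary, we have defined $x_{i,j}$ and $y_{i,j}$ for all $i\neq j$, and
  $x_{i,j}+\eps y_{i,j}\equiv\eps^2c_{i,j}$ modulo~$\eps^3$. This is \eqref{eq:def} with $h=2$.
\end{proof}

\begin{corollary}
  For every odd $n\geq3$, the border rank of $n\times n$ matrix multiplication over any field is at most
  $n(n^2+2n-1)/2$.
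\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:general} with $t=2$ and $r=(n-1)/2$. Then $2r+1=n$ and
  $(r+1)n^2+rn=n(n^2+2n-1)/2$.
\end{proof}

For $n=3,5,7$, the bound is $21$, $85$ and $217$. It is not always the best available:
Smirnov's scheme~\cite{smirnov} gives 20 for $n=3$, and hence 400 for $n=9$, where our bound is~441.

\end{document}
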